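\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}

\title{Tight Bounds for Proper Estimation of Tree-Structured Distributions in KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants and for every tree and alphabet size, how many samples are needed to fit a Bayesian network on a known tree to KL divergence $\eps$ with failure probability $\delta$. For a binary Markov chain of length $d$ the answer is $(d+\sqrt{d/\log d}\,\log(1/\delta))/\eps$. The square root comes from requiring the output to be a Markov chain: with one hidden state, $\sqrt{d/\log d}$ drops to $\log d$.
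\end{abstract}

\section{Introduction}

Canonne, Sun and Suresh~\cite{CSS} showed that the KL loss of the Laplace estimator concentrates around its mean. Their application was a better dependence on the failure probability when fitting a Bayesian network on a known tree. We ask how far this application can be pushed: \emph{how many samples does the best method for fitting such a network need?}

Let $T$ be a tree with $d\ge2$ vertices and an arbitrary root. Throughout, $u$ denotes the parent of $v$, and the root has a fictitious parent whose value is always $0$. A distribution $P$ on $\{0,\dots,k-1\}^T$ is \emph{$T$-structured} if $P(x)=\prod_vP_v(x_v|x_u)$. This property does not depend on the root. When $T$ is a path, these are the Markov chains, not necessarily homogeneous. If $Q$ is also $T$-structured, then
\begin{equation}\label{eq:chain}
\KL(P\|Q)=\sum_v\sum_aP(x_u=a)\,\KL\big(P_v(\cdot|a)\,\|\,Q_v(\cdot|a)\big).
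\end{equation}
We call the pair $(v,a)$ a \emph{row}. An estimator, possibly randomized, is \emph{proper} if its output $Q$ is always $T$-structured. Let $n^*(T,k,\eps,\delta)$ be the least number of independent samples from which some proper estimator achieves $\KL(P\|Q)\le\eps$ with probability at least $1-\delta$, for every $T$-structured $P$. Logarithms are natural, and $\lesssim$, $\asymp$ hide absolute constants.

\paragraph{Known sample complexity bounds.}
Bhattacharyya, Gayen, Price and Vinodchandran~\cite[Theorem~1.4]{BGPV} applied the Laplace (add-one) estimator to every row, and showed that $\tilde O(dk^2\log(1/\delta)/\eps)$ samples suffice. Their guarantee also covers misspecified $P$, which we do not consider. The bound derived in~\cite{CSS} is
\begin{equation}\label{eq:css}
n^*\lesssim\frac{dk^2}{\eps}+\frac{dk^{3/2}}{\eps}\log^{5/2}\frac{dk}{\delta}+\frac1\eps\log\frac1\eps\log\frac d\delta .
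\end{equation}
Since then, Mourtada~\cite{Mou} has shown that a single variable needs $\Theta((k+\log k\log(1/\delta))/\eps)$ samples; see also~\cite{HOE}. Louati~\cite{Lou} proved the corresponding result for a single conditional distribution. With a union bound over the vertices, these results give
\begin{equation}\label{eq:best}
n^*\lesssim\frac{dk^2+d\log k\,\log(d/\delta)}{\eps}.
\end{equation}
All of these upper bounds multiply $\log(1/\delta)$ by at least $d$. We find the right multiplier for each tree. Let
\[
S_k(T)=\sum_{U}(k-1)^{|U|},
\]
where $U$ ranges over the nonempty connected sets of vertices.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $c_0>0$ such that, for every tree $T$ with $d\ge2$ vertices, every $k\ge2$ and all $\eps,\delta\in(0,c_0]$,
\[
n^*(T,k,\eps,\delta)\asymp\frac{dk^2}{\eps}+\left(\log S_k(T)+\sqrt{\frac{d}{\log d}}\right)\frac{\log(1/\delta)}{\eps}.
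\]
\end{theorem}

The estimator is explicit and uses $O(nd+dk^2)$ arithmetic operations on $n$ samples. For $k\ge3$ we have $\log S_k(T)\asymp d\log k$. Thus the last two terms of~\eqref{eq:css} can be replaced by $d\log k\log(1/\delta)/\eps$, and this is optimal. That case needs little beyond the ideas of~\cite{Mou}.

Our main contribution is the binary case, and in particular the term $\sqrt{d/\log d}$. Here $S_2(T)$ is the number of subtrees of $T$, which is $d(d+1)/2$ for a path and $2^{d-1}+d-1$ for a star. The square root dominates for trees with few subtrees. The next result shows that it is due to properness alone.

\begin{theorem}\label{thm:improper}
For $k=2$, there is an improper estimator with the same guarantee that uses $O\big((d+\log S_2(T)\log(1/\delta))/\eps\big)$ samples. Its output is obtained from a $T$-structured distribution on three symbols by merging two of the symbols.
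\end{theorem}

For example, take a binary Markov chain and $\log(1/\delta)=d/\log d$. Then $O(d/\eps)$ samples suffice to find a hidden Markov model within $\eps$ of the truth. Finding a Markov chain within $\eps$ takes $\Theta((d/\log d)^{3/2}/\eps)$ samples, even though the truth is one. We know of no earlier separation of this kind for a known tree.

\begin{remark}
No analysis of an add-constant estimator can reach these bounds. Let $P$ give mass $\eta=\min\{1/4,\log(1/\delta)/(4n)\}$ to the all-one string and the rest to the all-zero string. With probability greater than $\delta$ only zeros are observed, and the loss is then at least $\eta(d-1)\log2$. So these estimators need $\Omega(d\log(1/\delta)/\eps)$ samples on every tree.
\end{remark}

\begin{remark}
The order of the arguments matters. For the reverse loss $\KL(Q\|P)$, the confidence term does not grow with the size of the model; see~\cite{Agr}, and~\cite{LC} for an extension to probabilistic circuits.
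\end{remark}

\section{Analysis sketch}\label{sec:sketch}

In this section and the next, $k=2$. Bounding each term of~\eqref{eq:chain} separately loses a factor $d$ in the confidence term, because one unobserved event can deprive every row of its samples. Say that $1$ is the rarer symbol. An event of probability about $\log(1/\delta)/n$ may go unobserved and produce a long run of ones. A proper estimator can guard against this only by making $Q_v(1|1)$ close to $1$ where data are scarce. That choice is expensive if the true runs are short. Balancing the two costs gives $\sqrt{d/\log d}$; Lemma~\ref{lem:lbproper} shows the conflict in its simplest form.

The upper bound has three steps.
\begin{enumerate}
\item Bound the loss in all rows that are not ``starved'' of samples (Lemma~\ref{lem:rows}).
\item In the starved rows, split the mass of the symbol $1$ in two. Ordinary smoothing is good enough for one part, and the other part consists of few runs (Lemma~\ref{lem:flux}).
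\item Choose the smoothing so that these runs are cheap (Section~\ref{sec:analysis}).
\end{enumerate}

\paragraph{Weights on the tree.}
Let $s_v$ be the number of subtrees with top vertex $v$, so that $s_v=\prod_w(1+s_w)$ over the children $w$ of $v$. Put
\[
g_v=\log(1+s_v),\qquad \omega_v=\log(1+1/s_v)=g_v-\sum_{w\text{ child of }v}g_w,\qquad \Gamma=g_{\rm root}=\sum_v\omega_v .
\]
If $T$ has $\ell$ childless vertices, then $\max\{d,2^\ell\}\le s_{\rm root}\le S_2(T)$. Hence
\begin{equation}\label{eq:gamma}
\log d+\ell+\sum_v1/s_v\lesssim\Gamma\lesssim\log S_2(T).
\end{equation}
Let $\gamma$ be the path from the root to a random vertex, equal to $w$ with probability $\omega_w/\Gamma$. Telescoping gives
\begin{equation}\label{eq:path}
\Pr(v\in\gamma)=g_v/\Gamma .
\end{equation}
Averaging over $\gamma$ will reduce several estimates on $T$ to estimates on a path.

\paragraph{Notation.}
Fix $L\ge1$, $B\ge d+\Gamma L$ and $n\ge CB$, where $C$ is a large absolute constant. ``With high probability'' means with probability $1-O(e^{-L})$. Set
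\[
\lambda=B/d,\qquad\lambda_v=\lambda+L/s_v,\qquad\lambda_{\min}=\max\{1,L/d^2\}.
\]
Then $\lambda_{\min}\le\lambda$ and $\sum_v\lambda_v\lesssim B$.

We draw $2n$ samples. The first $n$ are used only to name the symbols, so that $0$ is a majority symbol at each vertex. By Hoeffding's inequality, with high probability
\begin{equation}\label{eq:third}
P(x_v=0)\ge1/3\quad\text{for all }v .
\end{equation}
We condition on such a naming. The \emph{column} of $v$ lists its values in the other $n$ samples. Among these samples, $N_v(a)$ have $x_v=a$, and $N_v(a,b)$ have $(x_u,x_v)=(a,b)$. Write
\[
\mu_v(a)=nP(x_v=a),\qquad \mu_v=\mu_v(1),\qquad N_v=N_v(1),\qquad p_v=P_v(1|1).
\]
Conditional probabilities given null events are fixed arbitrarily. A vertex $v$ is \emph{starved} if $N_u<\mu_u/2$ and $\mu_u\le16L$.

A \emph{reference estimator} has rows $Q^\circ_v(b|a)\propto N_v(a,b)+\alpha_{v,a,b}$ for $a\in\{0,1\}$, with deterministic $\alpha_{v,a,b}\in[\lambda_{\min},3\lambda_v]$. We allow $b$ to take a third value $*$, which has count zero and probability zero under $P$. Let $K_{v,a}=\KL(P_v(\cdot|a)\|Q^\circ_v(\cdot|a))$ and $K_v=K_{v,1}$. The next two lemmas are proved in Appendices~\ref{app:rows} and~\ref{app:flux}.

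\begin{lemma}\label{lem:rows}
With high probability, $\sum_{v,a}K_{v,a}^2\lesssim B$ and $\sum'_{v,a}\mu_u(a)K_{v,a}\lesssim B$, where $\sum'$ omits the rows $(v,1)$ with $v$ starved.
\end{lemma}

\begin{lemma}\label{lem:flux}
Suppose that all entries of $Q_v^\circ(\cdot|1)$ are at least $(1+s_v)^{-4}$ whenever $v$ is starved. Let $\kappa_v=K_v/(4g_v)\in[0,1]$ for starved $v$, and $\kappa_v=0$ otherwise. Starting from $m=0$ at the fictitious parent, define
\begin{equation}\label{eq:rec}
f_v=\kappa_v(\mu_u-m_u),\qquad m_v=p_v(m_u+f_v).
\end{equation}
Then, with high probability,
\[
\sum_{v\ \rm starved}(\mu_u-m_u)K_v+\sum_vg_vf_v+\sum_v\big(m_v\omega_v+m_u(1-p_v)g_v\big)\lesssim B .
\]
\end{lemma}

By induction, $0\le m_v\le\mu_v$, and $m_v$ depends only on the columns of $v$ and its ancestors. One can think of each run of ones as being tagged at rate $\kappa_v$, with $m_v$ the tagged mass at $v$.

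\section{Analysis}\label{sec:analysis}

If a hidden state is allowed, it can carry the tag, and the two lemmas suffice.

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Take $B=d+\Gamma L$. Let $Q^\circ$ be the reference estimator on $\{0,1,*\}$ with all $\alpha_{v,a,b}=\lambda_v$. Complete it by $Q_v^\circ(*|*)=s_v/(1+s_v)$ and $Q^\circ_v(0|*)=1/(1+s_v)$. The output $Q$ is the image of $Q^\circ$ under $*\mapsto1$. For starved $v$ we have $N_u\le8L\le8s_v\lambda_v$, so the entries of $Q_v^\circ(\cdot|1)$ are at least $1/(3+8s_v)\ge(1+s_v)^{-4}$.

Let $P'_v$ give mass $p_v$ to $*$ and $1-p_v$ to $0$. Define a $T$-structured $\tilde P$ on three symbols by
\[
\tilde P_v(\cdot|0)=P_v(\cdot|0),\qquad \tilde P_v(\cdot|1)=(1-\kappa_v)P_v(\cdot|1)+\kappa_vP'_v,\qquad\tilde P_v(\cdot|*)=P'_v .
\]
Its image is $P$, and $n\tilde P(x_v=*)=m_v$. Expand $n\KL(\tilde P\|Q^\circ)$ by~\eqref{eq:chain}. Row $(v,0)$ contributes $\mu_u(0)K_{v,0}$. By convexity, row $(v,1)$ contributes at most $(\mu_u-m_u)K_v+4g_vf_v$. Row $(v,*)$ contributes at most $m_u(p_v\omega_v+(1-p_v)g_v)$, and $m_up_v\le m_v$. Data processing and the two lemmas give $n\KL(P\|Q)\lesssim B$ with high probability. Choose $L=\log(1/\delta)+O(1)$ and $n\asymp B/\eps$.
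\end{proof}

\paragraph{The proper estimator.}
From now on,
\[
B=d+\big(\Gamma+\sqrt{d/\log d}\big)L,\qquad h=\lceil\log^2d\rceil .
\]
The reason for this choice of $B$ is the inequality
\begin{equation}\label{eq:balance}
\frac{L^2}{\lambda\log d}=\frac{L^2d}{B\log d}\le B .
\end{equation}
Partition the vertices into \emph{segments}: maximal downward paths in which every vertex but the last has exactly one child. There are at most $2\ell\lesssim\Gamma$ segments. Write $Y_v=N_v(1,0)$, with mean $\bar Y_v=\mu_u(1-p_v)$.
\begin{itemize}
\item A vertex $v$ is an \emph{exit} if $Y_v\ge1$. A \emph{gap} is a maximal sequence of consecutive non-exits in a segment. Let $j_v$ be one plus the number of consecutive non-exits immediately below $v$ in its segment.
\item An exit $v$ is \emph{light} if $N_u\le\lambda h$. A light exit $v$ is \emph{early} if the sum of $Y_w$ over the light exits $w$ of its segment, from the top down to and including $v$, is at most $L/h^3$.
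\item A vertex is \emph{muted} if it is an early exit, or if it is one of the last $h$ vertices of a gap that directly follows an early exit in the same segment.
\end{itemize}
Put $\beta_v=\lambda_v/s_v+L/d^2$, and define the weights
\[
A_v=N_v(1,1)+\lambda_v,\qquad
c_v=\beta_v+\begin{cases}0&\text{if $v$ is muted},\\ Y_v+1&\text{if $v$ is an unmuted exit},\\ j_v^{-2}&\text{otherwise.}\end{cases}
\]
The estimator $Q$ is the $T$-structured distribution with
\[
Q_v(b|0)\propto N_v(0,b)+\lambda_v,\qquad Q_v(1|1)=\frac{A_v}{A_v+c_v}.
\]
The weights $j_v^{-2}$ are summable, so a run of ones pays little to cross a long gap. Muting protects against a run that enters many segments at once.

\begin{theorem}\label{thm:upper}
With high probability, $\KL(P\|Q)\lesssim B/n$.
\end{theorem}

\begin{proof}
Let $Q^\circ$ be the estimator obtained by replacing $c_v$ with $c_v^\circ=\beta_v+Y_v+1\ge c_v$. It is a reference estimator, because $\lambda_{\min}\le1+\beta_v\le3\lambda_v$. For starved $v$ we have $A_v+c_v^\circ\le12s_v\lambda_v$ and $A_v,c_v\ge\lambda_v/s_v$. So all entries of $Q_v(\cdot|1)$ and $Q^\circ_v(\cdot|1)$ are then at least $1/(12s_v^2)\ge(1+s_v)^{-4}$.

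We have two bounds on the divergence in row $(v,1)$ of $Q$. Since $Q_v(1|1)\ge Q_v^\circ(1|1)$ and $Q_v(0|1)\ge(c_v/c_v^\circ)Q_v^\circ(0|1)$, it is at most
\[
K_v+(1-p_v)\log(c_v^\circ/c_v).
\]
For starved $v$, bounding the divergence by the cross-entropy shows that it is also at most
\[
4(1-p_v)g_v+\log(1+c_v/A_v).
\]
Apply the second bound to the mass $m_u$ at starved vertices, and the first to all remaining mass. By Lemmas~\ref{lem:rows} and~\ref{lem:flux},
\[
n\KL(P\|Q)\lesssim B+\Pi+\Lambda,\qquad
\Pi=\sum_v\bar Y_v\log\frac{c_v^\circ}{c_v},\qquad
\Lambda=\sum_{v\ \rm starved}m_u\log\Big(1+\frac{c_v}{A_v}\Big).
\]
Lemmas~\ref{lem:exit} and~\ref{lem:stay} below bound $\Pi$ and $\Lambda$.
\end{proof}

Taking $L=\log(1/\delta)+O(1)$ and $n\asymp B/\eps$ gives the upper bound of Theorem~\ref{thm:main} for $k=2$. The case $k\ge3$ is in Appendix~\ref{app:large}.

\begin{lemma}\label{lem:exit}
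With high probability, $\Pi\lesssim B$.
\end{lemma}

\begin{proof}
We reveal the data from the leaves upward. Let $\mathcal G_v$ be generated by the columns of $v$ and its descendants. Suppose that $\xi_v$ is determined by $\mathcal G_v$ and the column of $u$, and that $\EE[e^{\xi_v}|\mathcal G_v]\le1$. Then $\EE\exp\sum_{v\in\gamma}\xi_v\le1$ for each fixed $\gamma$. By~\eqref{eq:path} and Jensen's inequality, $\EE\exp(\sum_vg_v\xi_v/\Gamma)\le1$. Thus, with high probability,
\begin{equation}\label{eq:reverse}
\sum_vg_v\xi_v\le\Gamma L .
\end{equation}
Given $\mathcal G_v$, we have $Y_v\sim\Bin(N_v(0),P(x_u=1|x_v=0))$. Its mean is at least $\bar Y_v/6$ if $N_v(0)\ge n/6$. We set $\xi_v=0$ if $N_v(0)<n/6$; by~\eqref{eq:third}, with high probability this happens at no vertex.

\emph{Unmuted vertices.} Unmuted exits contribute nothing to $\Pi$. At an unmuted non-exit, $\beta_v\ge1/s_v$ gives
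\[
\log(c_v^\circ/c_v)\le t_v:=\min\{g_v,2\log j_v\},
\]
and $t_v$ is $\mathcal G_v$-measurable. Take
\[
\xi_v=\frac{t_v}{g_v}\Big[\frac{\bar Y_v}{12}\ind{Y_v=0}-\ind{Y_v>0}\Big].
\]
Let $q=\Pr(Y_v=0|\mathcal G_v)\le e^{-\bar Y_v/6}$. The exponential of the bracket has conditional mean at most $\sqrt q+(1-q)/2\le1$. Since $t_v/g_v\in[0,1]$, Jensen's inequality gives $\EE[e^{\xi_v}|\mathcal G_v]\le1$. As $\sum_{v\ \rm exit}j_v\le d$, inequality~\eqref{eq:reverse} yields
\[
\sum_{v:\,Y_v=0}t_v\bar Y_v\le12(\Gamma L+2d).
\]

\emph{Muted vertices.} Here $Y_v\le L$ and $\beta_v\ge L/\min\{s_v,d\}^2$, so $\log(c_v^\circ/c_v)\lesssim\min\{g_v,\log d\}$. Let $V_0$ be the set of $v$ with $\bar Y_v>\max\{h,12Y_v\}$. When $N_v(0)\ge n/6$, a Chernoff bound gives $\Pr(v\in V_0|\mathcal G_v)\le e^{-\bar Y_v/48}$. We may therefore take $\xi_v=\bar Y_v\ind{v\in V_0}/96-e^{-h/96}$. Since $de^{-h/96}\lesssim1$, inequality~\eqref{eq:reverse} gives $\sum_{v\in V_0}g_v\bar Y_v\lesssim\Gamma L$.

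The sum of $Y_v$ over early exits is $O(\Gamma L/h^3)$, so there are $O(\Gamma L/h^2)$ muted vertices. Those outside $V_0$ contribute
\[
\lesssim\log d\sum_{v\ \rm muted}(h+12Y_v)\lesssim\frac{\Gamma L\log d}{h}\lesssim\Gamma L.\qedhere
\]
\end{proof}

For $\Lambda$ we reveal the columns downward, parents before children. Given the earlier columns, $Y_v\sim\Bin(N_u,1-p_v)$. Let $r_v\in[0,1]$ be determined by the earlier columns, and let $\theta,t>0$. Since $e^{\theta r}-1\le re^\theta$ for $r\in[0,1]$, the exponential supermartingale gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:forward}
\theta\sum_vr_vY_v\le e^\theta\sum_vr_vN_u(1-p_v)+t .
\end{equation}
Call $v$ \emph{critical} if $N_u\le\lambda h$ and $\mu_u\ge L/h$. The next lemma, proved in Appendix~\ref{app:critical}, is what lowers $\sqrt d$ to $\sqrt{d/\log d}$.

\begin{lemma}\label{lem:critical}
Suppose that $d$ exceeds a large absolute constant and $\Gamma\le\sqrt d\le L$. Let $Y^*$ be the sum of $Y_v$ over the critical exits that are not early. With high probability, $Y^*\lesssim L/\log d$.
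\end{lemma}

\begin{lemma}\label{lem:stay}
With high probability, $\Lambda\lesssim B$.
\end{lemma}

\begin{proof}
At starved vertices $m_u\le16L$. Since $\log(1+x+y)\le\log(1+x)+y$, the terms $\beta_v$ contribute at most
\[
16L\sum_v\frac{\beta_v}{\lambda_v}\le16L\Big(\sum_v\frac1{s_v}+\frac LB\Big)\lesssim\Gamma L .
\]
We charge the rest of $\Lambda$ to exits, using the weights
\[
\sigma_v=\min\{m_u,16L\}\,\frac{\log(e+\min\{N_u,8L\}/\lambda_v)}{N_u+\lambda_v}\le\frac{16L}{\lambda}.
\]
These are determined by the earlier columns. Note that $A_v+Y_v=N_u+\lambda_v$.

A starved unmuted exit contributes at most $m_u\log(1+2Y_v/A_v)\le4\sigma_vY_v$. Indeed, if $Y_v\le A_v$, the logarithm is at most $4Y_v/(N_u+\lambda_v)$. If $Y_v>A_v$, it is at most $2\log(e+N_u/\lambda_v)$, while $2Y_v/(N_u+\lambda_v)\ge1$.

A gap at the top of a segment contributes at most $16L\sum_jj^{-2}$, for a total of $O(\Gamma L)$. Any other gap $v_1,\dots,v_r$ follows an exit $v_0$ of its segment; let $u_0$ be the parent of $v_0$. No sample passes from $1$ to $0$ inside the gap, and $\lambda_v$ increases downward. Hence
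\[
A_{v_i}\ge A_{v_0}\ge\frac{N_{u_0}+\lambda_{v_0}}{2Y_{v_0}},
\]
where we used $A_{v_0},Y_{v_0}\ge1$. By~\eqref{eq:rec}, $m_{v_i}\le m_{u_0}+f_{v_0}+\dots+f_{v_r}$. So the gap contributes $O(\sigma_{v_0}Y_{v_0}+f_{v_0}+\dots+f_{v_r})$. If $v_0$ is early, only the terms with $j_v>h$ remain, and this bound gains a factor $1/h$.

Let $\sigma'_v=\sigma_v/h$ for critical $v$, and $\sigma'_v=\sigma_v$ otherwise. Since $\sum_vf_v\lesssim B$ by Lemma~\ref{lem:flux}, we have shown both
\begin{equation}\label{eq:two}
\Lambda\lesssim B+\sum_v\sigma_vY_v\qquad\text{and}\qquad\Lambda\lesssim B+\sum_v\sigma'_vY_v+\frac L\lambda Y^* .
\end{equation}
Lemma~\ref{lem:flux} also gives
\[
\sum_v\sigma_vN_u(1-p_v)\le\sum_vm_u(1-p_v)\log(e+8s_v)\lesssim B .
\]

If the hypotheses of Lemma~\ref{lem:critical} fail, then $d$ is bounded, or $B\ge\sqrt d\,L$, or $L^2\le d$. In each case $L^2/\lambda\lesssim B$. Applying~\eqref{eq:forward} with $\theta=1$, $t=L$ and $r_v=\lambda\sigma_v/(16L)$ gives $\sum_v\sigma_vY_v\lesssim B+L^2/\lambda\lesssim B$.

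Otherwise we use the second bound in~\eqref{eq:two}. If $v$ is critical or $\mu_u<L/h$, then $\sigma'_v\le16L/(\lambda h)$. If $N_u>\lambda h$, then $\sigma'_v\le16L\log(e+h)/(\lambda h)$. So $\sigma'_v\lesssim L/(\lambda\log d)$ for all $v$. Now~\eqref{eq:forward} and Lemma~\ref{lem:critical} give $\Lambda\lesssim B+L^2/(\lambda\log d)$, and~\eqref{eq:balance} completes the proof.
\end{proof}

\section{Lower bound}\label{sec:lower}

We now prove the lower bound of Theorem~\ref{thm:main}, for any $k\ge2$. Fix an estimator that meets the $(\eps,\delta)$ guarantee with $n$ samples, where $\eps$ and $\delta$ are below a small absolute constant. In this section,
\[
L=\log(1/\delta),\qquad\eta=\min\{1/4,\,L/(40n)\}.
\]
Say that $Q$ \emph{fits} $P$ if $\KL(P\|Q)\le\eps$, and write $\kl$ for the divergence between Bernoulli distributions. If $\eta b\lesssim\eps$ for some $b\ge1$, then $\eta<1/4$, and so $n\gtrsim bL/\eps$.

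\begin{lemma}\label{lem:select}
Let $P^0,\dots,P^r$ be $T$-structured, with $\KL(P^0\|P^i)\le4\eta$ for all $i$. Then some output $Q$ of the estimator fits $P^0$ and at least half of $P^1,\dots,P^r$.
\end{lemma}

\begin{proof}
Let $q_i$ be the probability that the output does not fit $P^i$ when the samples come from $P^0$. When they come from $P^i$, this probability is at most $\delta$. Data processing gives $q_iL-\log2\le4\eta n\le L/10$, so $q_i\le1/5$. By Markov's inequality, under $P^0$ the output has the required property with probability at least $1-2/5-\delta>0$.
\end{proof}

The first construction is that of Mourtada~\cite[Lemma~1]{Mou}, restricted to mixtures that respect the tree. Rare parent values were also used in~\cite{ABCY}, for a lower bound in $\chi^2$ divergence.

\begin{lemma}\label{lem:lbsub}
We have $n\gtrsim L\log S_k(T)/\eps$.
\end{lemma}

\begin{proof}
Let $P^0$ be the point mass at the all-zero string. There are $S=S_k(T)\ge3$ strings $x$ whose support is nonempty and connected. For each of them, let $P^x$ give mass $\eta$ to $x$ and $1-\eta$ to the all-zero string. If we root $T$ in the support of $x$, every other coordinate is a function of its parent, so $P^x$ is $T$-structured. Also $\KL(P^0\|P^x)\le2\eta$.

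Take $Q$ from Lemma~\ref{lem:select}. It gives mass at most $\eps$ to the nonzero strings, so it fits some $P^x$ with $Q(x)\le2\eps/S$. Then
\[
\eps\ge\eta\log\frac{\eta}{Q(x)}-\eta\ge\eta\log\frac{\eta S}{2e\eps}.
\]
Hence either $\eta\le2e\eps/\sqrt S$ or $\eps\ge\frac12\eta\log S$. In both cases $\eta\log S\lesssim\eps$.
\end{proof}

The second construction is the only one that uses properness. It fills the sample with isolated ones, among which a long run could be hiding anywhere.

\begin{lemma}\label{lem:lbproper}
If the estimator is proper, then $n\gtrsim L\sqrt{d/\log d}\,/\eps$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\sqrt{d/\log d}\rfloor$. If $k\ge3$, or $m<4$, or $\ell>m$, the claim follows from Lemma~\ref{lem:lbsub}. Assume otherwise. Partition $T$ into $\ell$ downward paths and cut each into pieces of $m+1$ vertices. At most $\ell m\le d/2$ vertices are left over, so we obtain $r\ge d/(4m)$ disjoint pieces.

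Put $\alpha=\eta/(m\log m)$. Under $P^0$, all coordinates are independent and equal to $1$ with probability $\alpha$. To obtain $P^i$, change only the following rows in piece $i$. Its top vertex equals $1$ with probability $\eta$, whatever its parent. At its other $m$ vertices, $P^i_v(1|1)=1-1/m$. Then
\[
\KL(P^0\|P^i)=\kl(\alpha,\eta)+m\alpha\kl(\alpha,1-1/m)\le2\eta+m\alpha\log m=3\eta .
\]
Take $Q$ from Lemma~\ref{lem:select}. It is $T$-structured, so~\eqref{eq:chain} applies. Call a non-top vertex of a piece \emph{sticky} if $Q_v(1|1)\ge1/2$. We use $\kl(1/4,1/2)=\kl(3/4,1/2)\ge1/8$.

Suppose that $Q$ fits some $P^i$ for which at least $m/2$ non-top vertices of piece $i$ are not sticky. Each of them has $P^i(x_u=1)\ge\eta(1-1/m)^{m-1}\ge\eta/4$. Thus $\eps\ge\KL(P^i\|Q)\ge\eta m/64$.

Otherwise there are at least $(r/2)(m/2)\ge d/16$ sticky vertices. Each contributes at least $\alpha/8$ to $\KL(P^0\|Q)$, so
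\[
\eps\ge\frac{\eta d}{128\,m\log m}\ge\frac{\eta m}{128}.
\]
In both cases $\eta m\lesssim\eps$.
\end{proof}

The remaining term comes from a standard packing argument (compare~\cite[Appendix~A]{CDKS}). We include it because we need it for every tree.

\begin{lemma}
We have $n\gtrsim dk^2/\eps$.
\end{lemma}

\begin{proof}
Let $\tau^2=200\eps/d$, and form $\lfloor k/2\rfloor$ disjoint pairs of symbols. Make the root uniform. In each row of every other vertex, give the symbols of each pair probabilities $(1\pm\tau)/k$ in one of the two orders, and give any unpaired symbol probability $1/k$. This involves $\Delta=(d-1)k\lfloor k/2\rfloor\ge dk^2/6$ binary choices. By the Gilbert--Varshamov bound, there are at least $e^{\Delta/8}$ such distributions, any two of which differ in at least $\Delta/4$ choices. Each has divergence at most $d\tau^2=200\eps$ from the uniform distribution.

Let $P,P'$ be two of them, differing in $\Delta_{v,a}$ choices in row $(v,a)$. Then
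\[
\sum_b\sqrt{P_v(b|a)P'_v(b|a)}=1-\zeta_{v,a},\qquad \Delta_{v,a}\tau^2/k\le\zeta_{v,a}\le\tau^2 .
\]
Let $R$ be the $T$-structured distribution with rows proportional to $\sqrt{P_vP'_v}$. All its conditional probabilities, and hence all its one-vertex marginals, are at least $1/(2k)$. Since $d\tau^2\le1$,
\[
\sum_x\sqrt{P(x)P'(x)}=\EE_R\prod_v(1-\zeta_{v,x_u})\le1-\frac12\EE_R\sum_v\zeta_{v,x_u}\le1-\frac{\Delta\tau^2}{16k^2}<1-2\eps .
\]
So $\|\sqrt P-\sqrt{P'}\|_2>2\sqrt\eps$. As $\KL(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$, no $Q$ fits both. Fano's inequality gives $(1-\delta)\Delta/8\le200n\eps+\log2$. This proves the claim for $\Delta\ge16$, and Lemma~\ref{lem:lbsub} covers $\Delta<16$.
\end{proof}

\section{Conclusion}

Theorem~\ref{thm:main} gives the limit of improvement for the Bayesian network bound of~\cite{CSS}, on every tree and at every small failure probability. With three or more symbols, the confidence term must be proportional to the number of vertices. With two symbols it can be much smaller, but a proper estimator always pays $\sqrt{d/\log d}$, while an improper one may pay only $\log d$. We leave open how large this gap can be for networks of higher in-degree.

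\appendix

\section{Proof of Lemma~\ref{lem:rows}}\label{app:rows}

Let $D(x,y)=x\log(x/y)-x+y\ge0$. As in~\cite{Mou}, we separate out the counts that fall below half their mean. For a count $N$ with mean $\nu$, and $\alpha>0$,
\begin{equation}\label{eq:scalar}
D(\nu,N+\alpha)\lesssim\alpha+D(N,\nu)+\nu\log(e+\nu/\alpha)\ind{N<\nu/2}.
\end{equation}
Indeed, if $N\ge\nu/2$, then $D(\nu,N+\alpha)\le D(\nu,N)+\alpha$. Moreover $D(\nu,N)\lesssim D(N,\nu)$, because $(y-1-\log y)/(y\log y-y+1)$ is bounded for $y\ge1/2$. If $N<\nu/2$, then $D(\nu,N+\alpha)\le\nu\log(\nu/\alpha)+\alpha$. In this second case we also have $\nu\le7D(N,\nu)$.

For a probability vector $p$, a number $M\ge0$, and positive weights $w_b$ with sum $W$,
\begin{equation}\label{eq:norm}
M\KL(p\|w/W)=\sum_bD(Mp_b,w_b)-D(M,W)\le\sum_bD(Mp_b,w_b).
\end{equation}

Fix a row $(v,a)$. Write $M=N_u(a)$, $\mu=\mu_u(a)$, $K=K_{v,a}$ and $Z=\sum_bD(N_v(a,b),MP_v(b|a))$. The inequalities above give
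\[
MK\lesssim R:=\lambda_v+Z\log(e+Z/\lambda_{\min}).
\]
Also $K\le\log(M+9\lambda_v)$. So $K^2\lesssim\lambda_v$ if $M\le\lambda_v$, and $K^2\lesssim MK$ otherwise. In both cases $K^2\lesssim R$.

Reveal the rows one at a time, parents before children. The Chernoff bound gives $\Pr(Z>z\mid\text{past})\le2e^{-z}$. Put $\psi(z)=z\log(e+\min\{z,d^2\})$ and $\theta=1/(2\log(e+d^2))$. Then
\[
\EE[e^{\theta\psi(Z)}\mid\text{past}]\le1+\theta\,\EE[Z\log(e+Z)e^{Z/2}\mid\text{past}]\le e^{O(\theta)}.
\]
So, with high probability, $\sum_{\rm rows}\psi(Z)\lesssim d+L\log d$. On this event every row has $Z/\lambda_{\min}\lesssim\min\{Z,d^3\}$, and therefore $R\lesssim\lambda_v+\psi(Z)$. By~\eqref{eq:gamma}, $\sum_{\rm rows}R\lesssim B$. This proves the first claim, and it bounds the sum of $\mu K$ over rows with $M\ge\mu/2$.

For rows with $M<\mu/2$ and $\mu>16L$, use $\mu K\le\mu^2+K^2$. When $\mu>16L$ we have
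\[
\EE[\mu^2\ind{M<\mu/2}]\le\mu^2e^{-\mu/8}\lesssim e^{-L}.
\]
By Markov's inequality, the sum of $\mu^2$ over these rows is $O(d)$ with high probability. Since $\mu_u(0)\ge n/3>16L$, the only rows left are $(v,1)$ with $v$ starved.\qed

\section{Proof of Lemma~\ref{lem:flux}}\label{app:flux}

Write $[y,z]$ for the downward path from $y$ to $z$, and $(y,z]$ for the same path without $y$. We use two elementary facts here and in Appendix~\ref{app:critical}.

\begin{fact}\label{fact:sep}
Let $y'$ be a child of $y$. Let $H$ be the intersection of $\{x_y=0\}$ with an event determined by $y'$ and its descendants. Let $H'$ be determined by the vertices other than $y'$ and its descendants. Then $P(H\cap H')\le3P(H)P(H')$.
\end{fact}

This holds because $P(H'|H)=P(H'|x_y=0)\le3P(H')$, by the Markov property and~\eqref{eq:third}.

\begin{fact}\label{fact:tail}
Let $G\ge0$ satisfy $\EE G=\phi$ and $\EE G^2\le2\phi+3\phi^2$. The sum of $n$ independent copies of $G$ is at most $n\phi/2$ with probability at most $\exp(-n\min\{\phi,1\}/40)$.
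\end{fact}

This follows from the Chernoff method with $e^{-x}\le1-x+x^2/2$, which gives the bound $\exp(-n\phi^2/(8\EE G^2))$.

\paragraph{A fixed set on a path.}
Let $J$ be a subset of a path from the root. Run~\eqref{eq:rec} with the indicator of $J$ in place of $\kappa$, and let $F(J)$ be the resulting value of $\sum_vf_v$. We claim that
\begin{equation}\label{eq:fixed}
\Pr(\text{all vertices of $J$ are starved})\le\exp(-\min\{F(J),n\}/40).
\end{equation}
The proof uses first-hit weights, as in the capacity estimates of~\cite{BPP}.

Let $I$ be the set of parents of $J$. We may assume that $\mu_z>0$ for all $z\in I$, since otherwise the probability is zero. For $z\in I$, let $\phi_z$ be the probability that $x_z=1$ and that no $y\in I$ strictly above $z$ has $x\equiv1$ on $[y,z]$. By induction along the path, $m_v/n$ is the probability that $x\equiv1$ on $[y,v]$ for some $y\in I$ strictly above $v$. Hence $f_v=n\phi_u$ for $v\in J$.

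Put $r_z=\phi_z/P(x_z=1)$ and $G(x)=\sum_{z\in I}r_zx_z$, so that $\EE G=\phi:=F(J)/n$. Decomposing according to the highest vertex of $I$ joined to $z$ by ones, and using the Markov property, we get
\[
\sum_{y\in I\text{ at or above }z}r_y\,P(x\equiv1\text{ on }[y,z])=P(x_z=1).
\]
Decomposing according to the last zero on $[y,z]$, and using Fact~\ref{fact:sep}, we get
\[
P(x_y=x_z=1,\ x\not\equiv1\text{ on }[y,z])\le3P(x_y=1)P(x_z=1).
\]
Together these give $\EE G^2\le2\phi+3\phi^2$. If all of $J$ is starved, the sum of $G$ over the sample is $\sum_zr_zN_z\le n\phi/2$. Fact~\ref{fact:tail} proves~\eqref{eq:fixed}.

\paragraph{Data-dependent rates.}
We use a change of measure of PAC-Bayesian type~\cite{Cat}. Since $n\ge C(d+L)$, a union bound over at most $2^d$ sets shows that, with high probability, no set $J$ as above with $F(J)>n$ is entirely starved.

Define a prior on pairs $(\gamma,J)$ as follows. Draw $\gamma$ as in~\eqref{eq:path}, and put each $v\in\gamma$ in $J$ independently with probability $\pi_v=1/(4g_v)<1/2$. By~\eqref{eq:fixed} and Markov's inequality, with high probability
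\[
\EE_{\rm prior}\big[\ind{J\text{ entirely starved},\ F(J)\le n}\,e^{F(J)/40}\big]\le e^L .
\]
Fix a sample for which both events hold. Define a posterior in the same way, with $\kappa_v$ in place of $\pi_v$. The indicator above equals $1$ on its support. Taking expectations in~\eqref{eq:rec} shows that $\EE_{\rm post}[F(J)\mid\gamma]=\sum_{v\in\gamma}f_v$, where $f_v$ is now computed with the rates $\kappa$. The Donsker--Varadhan inequality and~\eqref{eq:path} give
\[
\frac1{40}\sum_v\frac{g_v}{\Gamma}f_v\le L+\sum_v\frac{g_v}{\Gamma}\kl(\kappa_v,\pi_v).
\]
Bounding $\kl$ by the $\chi^2$ divergence, we find $g_v\kl(\kappa_v,\pi_v)\le8(g_v\kappa_v)^2+1/2\le(K_v^2+1)/2$. So $\sum_vg_vf_v\lesssim B$ by Lemma~\ref{lem:rows}.

This also bounds the other two sums in the lemma. The first equals $4\sum_vg_vf_v$. For the third, the formula for $\omega_v$ gives $\sum_vm_v\omega_v=\sum_vg_v(m_v-m_u)$, and hence
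\[
\sum_v\big(m_v\omega_v+m_u(1-p_v)g_v\big)=\sum_vg_v(m_v-p_vm_u)=\sum_vg_vp_vf_v\lesssim B .
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:critical}}\label{app:critical}

The hypotheses give $\lambda\le3L/\sqrt d$. We show that the relevant exits lie in only $O(h^5)$ segments, and then apply~\eqref{eq:forward} with a large $\theta$.

\paragraph{Renewals.}
For a nonempty interval $I=(y,z]$, let $H_I$ be the event that $x_z=1$ and $x\not\equiv1$ on $[y,z]$. Thus
\[
nP(H_I)=\mu_z-\mu_y\prod_{w\in I}p_w .
\]
Call $I$ a \emph{renewal} if $nP(H_I)\ge L/(4h)$ and $N_z\le\lambda h$. We claim that, with high probability, there are no $r=256h$ pairwise disjoint renewals.

Fix $r$ disjoint intervals with $nP(H_I)\ge L/(4h)$. Of any two, at least one, say $I$, contains no ancestor of a vertex of the other, $I'$. Decomposing $H_I$ according to its last zero, Fact~\ref{fact:sep} gives $P(H_I\cap H_{I'})\le3P(H_I)P(H_{I'})$. Therefore
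\[
G=\sum_I\frac{L}{4hnP(H_I)}\mathbf 1_{H_I}
\]
has mean $\phi=64L/n\le1$ and second moment at most $\phi+3\phi^2$. If all $r$ intervals are renewals, the sum of $G$ over the sample is at most $r\lambda h\le n\phi/2$, for large $d$. By Fact~\ref{fact:tail}, this has probability at most $e^{-1.6L}$. There are at most $d^{2r}\le e^{0.6L}$ choices of the intervals, since $L\ge\sqrt d$. The claim follows.

\paragraph{Exits in a family of segments.}
Call $v$ \emph{scarce} if $N_u\le\lambda h$ and $\mu_u\ge L/(2h)$. Critical vertices are scarce. By a Chernoff bound, except with probability $de^{-2L}\le e^{-L}$, every scarce vertex has $\mu_u\le16L$.

Let $\tau=\log(64h)$. Go down each segment and group its scarce vertices consecutively, closing a group once its sum of $1-p_v$ reaches $\tau+1$. Consider a closed group, and let $y$ and $z$ be the parents of its first and last vertices. Then $\prod_{w\in(y,z]}p_w\le e^{-\tau}$, and so
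\[
nP(H_{(y,z]})\ge\frac L{2h}-\frac{16L}{64h}=\frac L{4h}.
\]
Thus $(y,z]$ is a renewal. Different groups give disjoint intervals, so there are fewer than $256h$ closed groups in all. Each segment has at most one unfinished group. For every family $\mathcal S$ of segments, it follows that
\[
\sum_{v\text{ scarce in }\mathcal S}N_u(1-p_v)\le\lambda h(\tau+2)(|\mathcal S|+256h)\lesssim\lambda h^2(|\mathcal S|+h).
\]
Let $Y(\mathcal S)$ be the sum of $Y_v$ over the scarce vertices in $\mathcal S$. Apply~\eqref{eq:forward} with $t=L+|\mathcal S|\log d$, and take a union bound using $\sum_{\mathcal S}d^{-|\mathcal S|}\le e$. With high probability, for all $\mathcal S$ and both $\theta\in\{1,\frac14\log d\}$,
\begin{equation}\label{eq:family}
\theta\,Y(\mathcal S)\lesssim e^\theta\frac{L}{\sqrt d}h^2(|\mathcal S|+h)+L+|\mathcal S|\log d .
\end{equation}
There are $O(\sqrt d)$ segments. So $\theta=1$ gives $Y(\text{all segments})\lesssim Lh^2$.

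\paragraph{Few segments matter.}
Let $\mathcal S^*$ be the family of segments containing a critical exit that is not early. Take such a segment and such an exit $v$. The counts $Y_w$ of the light exits down to and including $v$ sum to more than $L/h^3$. There are two cases.
\begin{itemize}
\item All these light exits are scarce. Then the segment contributes more than $L/h^3$ to $Y(\text{all segments})$. This happens for $O(h^5)$ segments.
\item One of them has a parent $y$ with $\mu_y<L/(2h)$. Since $\mu_u\ge L/h$ and $N_u\le\lambda h$, the interval $(y,u]$ is a renewal inside the segment. This happens for $O(h)$ segments.
\end{itemize}
Hence $|\mathcal S^*|\lesssim h^5$. By~\eqref{eq:family} with $\theta=\frac14\log d$,
\[
Y^*\log d\le Y(\mathcal S^*)\log d\lesssim Ld^{-1/4}h^7+L+h^6\lesssim L .
\]
This completes the proof.\qed

\section{The upper bound for $k\ge3$}\label{app:large}

We use the confidence-dependent smoothing of~\cite{Mou,Lou} at each vertex: $Q_v(b|a)\propto N_v(a,b)+\alpha$, with $\alpha=\max\{1,L/k^2\}$. The only task is to avoid the union bound behind~\eqref{eq:best}.

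The term of $v$ in~\eqref{eq:chain} is at most the loss of the add-$\alpha$ estimator of the joint law of $(x_u,x_v)$. For each of the $k^2$ cells of this law, write $N$ for its count and $\nu$ for its mean. By~\eqref{eq:scalar} and~\eqref{eq:norm},
\[
n\KL(P\|Q)\lesssim\sum_v(\alpha k^2+Z_v+W_v),
\]
where
\[
Z_v=\sum_{\rm cells}D(N,\nu),\qquad W_v=\sum_{\rm cells}\nu\log(e+\nu/\alpha)\ind{N<\nu/2}.
\]
Agrawal~\cite{Agr} proved that $\EE e^{tZ_v}\le(1-t)^{-(k^2-1)}$ for $0\le t<1$. By Jensen's inequality, $\EE\exp(\sum_vZ_v/(2d))\le2^{k^2}$. So $\sum_vZ_v\lesssim d(k^2+L)$ with high probability.

With high probability, the cells with $\nu>16L$ contribute $O(dk^2)$ to $\sum_vW_v$, by Markov's inequality as in Appendix~\ref{app:rows}. Let $W'_v$ be the contribution of the other cells, and put $\theta=1/(16\log(e+16k^2))$. The moment generating function of each of its terms, evaluated at $\theta$, is at most
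\[
1+e^{-\nu/8}\,\theta\nu\log(e+\nu)\,e^{\nu/16}\le e^{O(\theta)}.
\]
Each term is nonincreasing in its count, and multinomial counts are negatively associated~\cite{DR}. So $\EE e^{\theta W'_v}$ is at most the product of these bounds, which is $e^{O(\theta k^2)}$. Jensen's inequality over $v$ gives $\sum_vW'_v\lesssim dk^2+dL\log k$ with high probability.

Altogether, $n\KL(P\|Q)\lesssim dk^2+dL\log k$. Since $\log S_k(T)\ge d\log(k-1)\gtrsim d\log k$, this is the upper bound of Theorem~\ref{thm:main}.\qed

\end{document}
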